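\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\def\val{\operatorname{val}}
\def\ord{\operatorname{ord}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Proof}]}{\hfill$\square$\end{trivlist}}
\newenvironment{remark}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Remark}]}{\end{trivlist}}

\title{The sharp vanishing-discount rate of \\ polynomial stochastic games with switching control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-controller stochastic games with polynomial data can be solved by semidefinite programming at any fixed discount factor $\beta$. We determine how fast their normalized values converge as $\beta\to1$. If there are $S$ states and the transition probabilities have degree at most $d$, the error is $O((1-\beta)^{1/d^{S-1}})$, and this exponent is best possible for every $d$ and every $S\ge2$. The same bound holds when control switches between the players, and it is uniform over Lipschitz payoffs. As a consequence we obtain the exact worst-case rate of value iteration, uniformly in $\beta$, for $d\ge2$.
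\end{abstract}

\section{Introduction}

In a stochastic game \cite{Shapley}, two adversaries repeatedly choose actions which determine a payoff and the law of the next state. The game has a \emph{single controller} if only one player affects the transitions. It has \emph{switching control} if only one player does so in each state; games of perfect information are a special case. With finitely many actions, both classes have the orderfield property \cite{PR,Filar}, and their normalized discounted values approach the undiscounted value at the linear rate $O(1-\beta)$. Fractional powers of $1-\beta$, which occur in general finite games \cite{BK}, play no role in these classes.

Shah and Parrilo \cite{SP} considered games in which the actions range over an interval and the data are polynomials. They showed that in the single-controller case the linear program of the finite theory becomes a semidefinite program. They also remarked on the slow convergence of value iteration, and proposed switching control and perfect information as the next classes to study. Their discount factor is fixed. This raises a question: what does the linear rate of the finite theory become for polynomial games? The answer determines how close to $1$ the discount factor must be before their program says anything about the undiscounted game.

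Some structure is needed for the question to make sense, since with continuous transitions the values need not converge \cite{Vigeral}. The closest earlier result is due to Bolte, Gaubert and Vigeral \cite{BGV}. They proved that games with polynomial transitions have a uniform value. When the payoffs are also polynomial, they obtained a power rate with an unspecified exponent depending on the game. Examples going back to Bather \cite{Bather} show that quadratic transitions behave differently from finite action sets, and square roots of $1-\beta$ appear in such an example in \cite[Sec.~3.1]{GPV}. For finite games, Attia and Oliu-Barton \cite{AO} derived an explicit exponent from the algebraic degree of the value, in terms of the numbers of actions. In our setting the algebraic degree depends on the degree of the payoffs, and for Lipschitz payoffs the value need not be an algebraic function of $\beta$ at all.

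Our main result is that the optimal exponent for $S$ states and transitions of degree $d$ is
$$\eta=1/d^{\,S-1}.$$
More precisely, we prove the following for games with switching control:
\begin{enumerate}
\item The normalized value is H\"older continuous with exponent $\eta$ up to $\beta=1$. The constant depends only on the transitions and on the Lipschitz norm of the payoffs.
\item For $d\ge2$, $k$ steps of rescaled value iteration have error $O(k^{-\eta})$, uniformly in $\beta\in[\frac12,1]$.
\item Both rates are attained by a one-player game with affine payoffs.
\end{enumerate}
Thus neither a second controller nor payoffs of high degree can worsen the exponent. If both players control the same state the bound is false, but we show that a positive exponent independent of the payoffs still exists.

We use the semialgebraic method of Bewley and Kohlberg \cite{BK}, applied to first-order conditions from which the payoffs have been removed. The relation between the derivative of the value and its invariance under the optimal Markov chain was used for finite games in \cite{COZ}. The passage to value iteration adapts an argument of Neyman \cite{Neyman}, and the nesting of small probabilities in our example resembles that of \cite{HKM}. The new ingredient is the construction of an almost invariant vector by means of an integer determinant estimate (Lemmas~\ref{lem:det} and~\ref{lem:local}).

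Section~\ref{sec:problem} describes the model and reduces the problem to one about Markov chains. Section~\ref{sec:finite} treats finite action sets and affine transitions. Section~\ref{sec:poly} contains the main theorem and its consequences. The examples are in Section~\ref{sec:examples}, and open questions in Section~\ref{sec:concl}.

\section{Problem description}
\label{sec:problem}

\subsection{Stochastic games}

The states are $1,\ldots,S$, with $S\ge2$. In state $s$ the players choose $a_1,a_2\in[0,1]$ simultaneously. Player $2$ pays $r(s,a_1,a_2)$ to player $1$, and the next state is $t$ with probability $p(t;s,a_1,a_2)$, a polynomial in the actions. Except in Sections~\ref{sec:general} and~\ref{sec:exB}, we assume the following for some integer $d\ge1$.

\medskip
\noindent{\bf Assumption SW}\\
In each state $s$, the transition probabilities depend only on the action $a$ of one player, the \emph{controller} of $s$. They are polynomials $p(t;s,a)$ of degree at most $d$.
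\medskip

The single-controller assumption of \cite{SP} is the case where player $1$ controls every state. We call a payoff \emph{$K$-regular} if it is continuous, $|r|\le K$, and in each state it is $K$-Lipschitz in every action on which the transitions from that state depend. Every polynomial payoff is $K$-regular for some $K$. We write $\|\cdot\|$ for the maximum norm and $\one$ for the vector of ones.

\subsection{Solution Concept}

Let $\val$ denote the value in mixed strategies of a continuous game on $[0,1]^2$, and define
$$(T_\beta u)(s)=\val\Big[r(s,a_1,a_2)+\beta\sum_t p(t;s,a_1,a_2)u(t)\Big].$$
For $\beta<1$, the value vector of the discounted game is the unique fixed point of $T_\beta$. Measures $\mu(s),\nu(s)$ that are optimal in these one-shot games at the fixed point form optimal stationary strategies; we call $(\mu,\nu)$ an \emph{optimal pair}. This is Shapley's theorem, and the proof in \cite[Sec.~II-C]{SP} applies unchanged to continuous payoffs.

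We use the interest rate $\lambda=(1-\beta)/\beta\in(0,\infty)$ as the parameter, and let $v_\lambda$ be $(1-\beta)$ times the value vector. Put
$$F_s(a,u)=\sum_t p(t;s,a)\,(u(t)-u(s)).$$
The fixed point equation becomes
\begin{equation}
\val\big[\lambda(r(s,a_1,a_2)-v_\lambda(s))+F_s(a,v_\lambda)\big]=0\qquad\forall s,
\label{eq:shapley}
\end{equation}
where $a$ is the controller's action. To a stochastic matrix $P$ we associate
$$Q=P-I,\qquad G=G_\lambda=(\lambda I-Q)^{-1}=\sum_{k\ge0}\beta^{k+1}P^k,\qquad \Pi=\lambda G.$$
The matrix $\Pi$ is stochastic, and $I-\Pi=-GQ$. A stationary pair with transition matrix $P$ and vector of expected stage payoffs $\bar r$ yields the normalized reward $V_\lambda=\Pi\bar r$.

\begin{lemma}
\label{lem:env}
Let $\eta>0$. Suppose that $\|v_\lambda-\Pi v_\lambda\|\le C\lambda^\eta$ for every $\lambda>0$ and every optimal pair at $\lambda$. Then $\|v_\lambda-v_{\lambda'}\|\le (C/\eta)\,|\lambda^\eta-\lambda'^{\,\eta}|$ for all $\lambda,\lambda'>0$.
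\end{lemma}
\begin{pf}
For a fixed stationary pair, $V_{\lambda'}-V_\lambda=(\lambda'-\lambda)G_{\lambda'}(\bar r-V_\lambda)$. If $(\mu,\nu)$ and $(\mu',\nu')$ are optimal at $\lambda$ and $\lambda'$, the saddle point inequalities give
$$(V_{\lambda'}-V_\lambda)(\mu,\nu')\le v_{\lambda'}-v_\lambda\le(V_{\lambda'}-V_\lambda)(\mu',\nu).$$
In particular $v_\lambda$ is continuous in $\lambda$. Every sequence $\lambda'\to\lambda$ has a subsequence along which $\mu'$ and $\nu'$ converge weakly, and their limits are optimal in \eqref{eq:shapley} at $\lambda$. For an optimal pair, $G_\lambda(\bar r-V_\lambda)=(v_\lambda-\Pi v_\lambda)/\lambda$. Hence, at every $\lambda$,
$$\limsup_{\lambda'\to\lambda}\frac{\|v_{\lambda'}-v_\lambda\|}{|\lambda'-\lambda|}\le C\lambda^{\eta-1},$$
and the mean value inequality completes the proof.
\end{pf}

\subsection{Semialgebraic Functions}

We need the following standard facts \cite{BCR,vdD}. The supremum of a bounded semialgebraic function over a semialgebraic family of nonempty sets is a semialgebraic function of the parameter, and such a family has a semialgebraic selection. A semialgebraic function $f(\lambda)$ is differentiable for small $\lambda>0$, and either vanishes there or satisfies $f\sim c\lambda^\gamma$ with $c\ne0$. We write $\ord f=\gamma$, and $\ord0=\infty$. If $f$ is bounded, then it converges and $\lambda f'(\lambda)\to0$. All asymptotic notation in $\lambda$ refers to $\lambda\downarrow0$, and functions that agree for small $\lambda$ are identified.

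\subsection{Critical Configurations}

The next definition retains only those consequences of optimality which do not mention the payoff.

\begin{definition}
A \emph{critical configuration} at $\lambda$ consists of a vector $v\in\R^S$ with $\|v\|\le1$ and, for each state $s$, atoms $a_{s0},\ldots,a_{sd}\in[0,1]$ with probabilities $w_{s0},\ldots,w_{sd}$, such that every atom $a=a_{sj}$ satisfies
\begin{equation}
|F_s(a,v)|\le2\lambda,\qquad\text{and}\qquad|\partial_aF_s(a,v)|\le\lambda\ \text{ if }0<a<1.
\label{eq:crit}
\end{equation}
Its transition matrix is $P(s,t)=\sum_jw_{sj}\,p(t;s,a_{sj})$. A \emph{critical curve} is a critical configuration that depends semialgebraically on small $\lambda>0$.
\end{definition}

\begin{lemma}
\label{lem:reduce}
Let $\eta>0$. Suppose that on every critical curve $v-\Pi v=o(\lambda^\theta)$ for every $\theta\in(0,\eta)$. Then there is a constant $C$, depending only on the transitions and $\eta$, such that every $K$-regular payoff satisfies
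\begin{equation}
\|v_\lambda-v_{\lambda'}\|\le CK\,|\lambda^\eta-\lambda'^{\,\eta}|\qquad\forall\lambda,\lambda'>0.
\label{eq:holder}
\end{equation}
\end{lemma}
\begin{pf}
By scaling, assume $K=1$, so that $\|v_\lambda\|\le1$. Take an optimal pair and a state $s$, and average the bracket in \eqref{eq:shapley} over the strategy of the player who does not control $s$. The result is a function of $a$ whose extreme value (maximum for player $1$, minimum for player $2$) is $0$. This value is attained on the whole support of the controller's strategy. The function differs from $F_s(a,v_\lambda)$ by a $\lambda$-Lipschitz function bounded by $2\lambda$, so every point of the support satisfies \eqref{eq:crit}. By Carath\'eodory's theorem, a probability measure on at most $d+1$ of these points has the same first $d$ moments as the controller's strategy. We obtain a critical configuration with vector $v_\lambda$ and the same matrix $P$ as the optimal pair.

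Let $M(\lambda)\le2$ be the supremum of $\|v-\Pi v\|$ over all critical configurations at $\lambda$. This function is semialgebraic, and some critical curve has $\|v-\Pi v\|\ge M/2$. The hypothesis gives $\ord M\ge\eta$. Thus $M(\lambda)\le C'\lambda^\eta$ for all $\lambda>0$ and some $C'$, and Lemma~\ref{lem:env} applies.
\end{pf}

On a critical curve, the functions $v(t)-v(1)$ span a real vector space of dimension $n\le S-1$. By cancelling leading terms, choose a basis $b_1,\ldots,b_n$ with distinct orders $0\le\gamma_1<\cdots<\gamma_n$. Then
\begin{equation}
v=v(1)\one+\sum_{i=1}^n b_iu_i
\label{eq:scales}
\end{equation}
with constant vectors $u_i\in\R^S$. A \emph{difference form} is a linear form $L$ on $\R^S$, independent of $\lambda$, with $L(\one)=0$. For such a form,
\begin{equation}
\ord L(v)=\min\{\gamma_i:L(u_i)\ne0\},
\label{eq:ordL}
\end{equation}
where $\min\emptyset=\infty$.

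\section{Finite Strategy and Affine Cases}
\label{sec:finite}

We first show how the linear rate arises in this framework. The reason is that the slowly varying part of $v$ is exactly invariant under $P$.

\begin{theorem}
\label{thm:affine}
If $d=1$, then \eqref{eq:holder} holds with $\eta=1$.
\end{theorem}
\begin{pf}
On a critical curve, put $\psi=\sum_{\gamma_i<1}b_iu_i$. By \eqref{eq:ordL}, a difference form with $L(v)=O(\lambda)$ has $L(\psi)=0$. Let $a$ be an atom of state $s$. If $a$ is constant, then $F_s(a,\cdot)$ is such a form. Otherwise $0<a<1$ for small $\lambda$. Writing $F_s(a,\cdot)=L_0+aL_1$, we get from \eqref{eq:crit} that $L_1(v)=O(\lambda)$, and then that $L_0(v)=O(\lambda)$. In both cases $F_s(a,\psi)=0$. Hence $Q\psi=0$, and
$$v-\Pi v=(I-\Pi)\sum_{\gamma_i\ge1}b_iu_i=O(\lambda).$$
Now apply Lemma~\ref{lem:reduce}.
\end{pf}

\begin{remark}
If the controllers have finitely many actions, every atom of a semialgebraic curve is constant for small $\lambda$. The same proof then recovers the linear rate for finite switching-control games.
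\end{remark}

\section{Polynomial Case}
\label{sec:poly}

\subsection{Problem Setup}

Let $d\ge2$. Truncating \eqref{eq:scales} no longer gives an invariant vector. Instead we multiply each scale by a constant, and look for
\begin{equation}
\psi=\sum_{i=1}^n\varphi(\gamma_i)\,b_iu_i
\label{eq:psi}
\end{equation}
which is invariant, and agrees with $v-v(1)\one$, up to errors $o(\lambda^\theta)$.

The choice of $\varphi$ is guided by the following observation. If $Y_0,\ldots,Y_d$ are the terms of the Taylor expansion of $F_s(a,v)$ about the limit of an atom $a$, then \eqref{eq:crit} says that $\sum Y_k$ and $\sum kY_k$ are small. Replacing $v$ by $\psi$ approximately multiplies each $Y_k$ by a value of $\varphi$. The sum therefore stays small if the multipliers of the significant terms are affine in $k$. These are linear conditions on $\varphi$, and we will show that they can all be met when $\theta<1/d^{S-1}$.

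\subsection{Preliminary Results}

The first lemma shows that frequent transitions can only join states with nearly equal values.

\begin{lemma}
\label{lem:flow}
In a critical configuration, $G(s_0,s)P(s,t)\,|v(t)-v(s)|\le4$ for all states $s_0,s,t$.
\end{lemma}
\begin{pf}
Put $\rho=v-Qv/\lambda$. Then $v=\Pi\rho$, and $\|\rho\|\le3$ by \eqref{eq:crit}. Let $(X_k)$ be the Markov chain with matrix $P$, and let $\tau$ be an independent time with $\Pr(\tau=k)=(1-\beta)\beta^k$. Thus $v(t)=\mathbf{E}_t\,\rho(X_\tau)$. Let $q$ be the probability that the chain started at $t$ avoids $s$ at all times $0,\ldots,\tau$. By the strong Markov property and the lack of memory of $\tau$, we have $|v(t)-v(s)|\le4q$.

Now start the chain at $s_0$. The number $\beta^{k+1}P^k(s_0,s)P(s,t)\,q$ is the probability that $\tau>k$, that $k$ is the time of the last visit to $s$ up to $\tau$, and that $X_{k+1}=t$. These events are disjoint for different $k$, so $G(s_0,s)P(s,t)\,q\le1$.
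\end{pf}

The next lemma is the source of the exponent. Fix $\theta>0$ and numbers $\gamma_1<\cdots<\gamma_N<1$, with $N\ge1$, and let $\Gamma=\{\gamma_1,\ldots,\gamma_N\}\cup[1,1+\theta]$.

\begin{definition}
A \emph{pattern} is a finite set $E\subset\{0,\ldots,d\}\times\Gamma$, together with real numbers $x,y$, such that
$$y\le g+kx\le y+\theta\qquad\forall(k,g)\in E,$$
and such that at least three pairs in $E$ are \emph{tight}, meaning that $g+kx=y$.
\end{definition}

Note that distinct tight pairs have distinct indices $k$.

\begin{lemma}
\label{lem:det}
If $d^N\theta<1+\theta-\gamma_1$, there is a function $\varphi:\Gamma\to\R$ such that:
\begin{enumerate}
\item[a.] $\varphi(\gamma_1)=1$, and $\varphi=0$ on $[1,1+\theta]$.
\item[b.] $\varphi(g)=\varphi(g')$ whenever $|g-g'|\le(d-1)\theta$.
\item[c.] For every pattern there are $A,B\in\R$ with $\varphi(g)=A+Bk$ for all $(k,g)\in E$.
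\end{enumerate}
\end{lemma}
\begin{pf}
\emph{Step 1: the linear system.} Let $e_0,\ldots,e_N$ be the standard basis of $\R^{N+1}$, and let $\Sigma$ be the convex hull of these vectors and $0$. Define $\alpha:\Gamma\to\Sigma$ by
$$\alpha(\gamma_i)=e_i,\qquad\alpha(g)=\frac{1+\theta-g}{\theta}\,e_0\quad\text{for }g\in[1,1+\theta].$$
The functions that vanish on $[1,1+\theta]$ are those of the form $\varphi(g)=\alpha(g)\cdot z$ with $z_0=0$. The vector $h$ with $h_0=\theta$ and $h_i=1+\theta-\gamma_i$ satisfies $\alpha(g)\cdot h=1+\theta-g$ on all of $\Gamma$.

We express (b) and (c) as equations $R\cdot z=0$. Say that a row $R$ has \emph{type} $(\omega,\epsilon)$ if $R\in\omega(\Sigma-\Sigma)$ and $|R\cdot h|\le\epsilon\theta$. Condition (b) is given by the \emph{gap rows} $\alpha(g)-\alpha(g')$, which have type $(1,d-1)$.

For a pattern, let $(k_-,g_-)$ and $(k_+,g_+)$ be the tight pairs with the smallest and largest index, and put $\ell=k_+-k_-$. Let $q$ be the greatest common divisor of the differences of tight indices. There are at least three tight indices, so $q\le\ell/2$. Condition (c) is given by the vectors
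$$R(k,g)=\ell\,\alpha(g)-(k_+-k)\,\alpha(g_-)-(k-k_-)\,\alpha(g_+),\qquad(k,g)\in E.$$
The three coefficients sum to zero, and the positive ones sum to $\max(k,k_+)-\min(k,k_-)\le d$. Hence $R(k,g)\in d(\Sigma-\Sigma)$. A direct computation gives $R(k,g)\cdot h=-\ell\,(g+kx-y)$. If $(k,g)$ is tight, we use the \emph{exact row} $R(k,g)$, which has type $(d,0)$. Otherwise we use the \emph{slack row} $(q/\ell)R(k,g)$, which has type $(d/2,d/2)$. For all three kinds of rows,
\begin{equation}
\omega+\epsilon=d.
\label{eq:type}
\end{equation}

\emph{Step 2: integrality.} Let $\Lambda$ be the lattice of all $z\in\Z^{N+1}$ with $z_0=0$ that are orthogonal to every exact row. We claim that every row takes integer values on $\Lambda$. This is clear for gap rows and exact rows, whose coordinates $1,\ldots,N$ are integers. For a slack row, let $z\in\Lambda$ and $\varphi=\alpha\cdot z$. Then $\varphi$ is integer valued, and has the form $A+Bk$ on the tight pairs of the pattern. So $B$ times any difference of tight indices is an integer, whence $qB\in\Z$. The claim follows from
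$$(q/\ell)\,R(k,g)\cdot z=q\,(\varphi(g)-\varphi(g_-))-qB\,(k-k_-).$$

\emph{Step 3: determinants.} Suppose that the lemma fails. Then $z_0=0$ and the equations above imply $z_1=0$, so $e_1$ lies in the span of $e_0$ and the rows. Choose a basis $e_0,R_1,\ldots,R_J$ of this span, with $J\le N$, by taking first as many exact rows as possible, say $J_0$ of them, and then other rows. Let $R_j$ have type $(\omega_j,\epsilon_j)$, and write
\begin{equation}
e_1=c_0e_0+\sum_{j=1}^Jc_jR_j.
\label{eq:comb}
\end{equation}
Append standard basis vectors to $e_0,R_1,\ldots,R_J$ to obtain the rows of an invertible matrix $H$.

We claim that $|\det H|\ge1$. Delete row $0$ and column $0$; this leaves a matrix $H'$ with the same determinant. Its first $J_0$ rows are integral, and $\Lambda$, viewed in $\Z^N$, is their integer kernel. Hence there is a unimodular matrix $U$ whose last $N-J_0$ columns are a basis of $\Lambda$. The matrix $H'U$ is block triangular, and by Step 2 both diagonal blocks are integral. Thus $\det H$ is a nonzero integer.

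Next, a square matrix with all rows in $\Sigma-\Sigma$ has determinant at most $1$ in absolute value. By multilinearity it suffices to check this when each row is a difference of two vertices of $\Sigma$. Each row then has at most one entry $1$, at most one entry $-1$, and zeros elsewhere. Such matrices are totally unimodular \cite[Ch.~19]{Schrijver}.

Cramer's rule now gives $|c_0|\le\prod_l\omega_l$ and $|c_j|\le\prod_{l\ne j}\omega_l$ for $j\ge1$. Taking the inner product of \eqref{eq:comb} with $h$ and using \eqref{eq:type}, we obtain
$$1+\theta-\gamma_1\le\theta\Big(\prod_l\omega_l+\sum_j\epsilon_j\prod_{l\ne j}\omega_l\Big)\le\theta\prod_{l=1}^J(\omega_l+\epsilon_l)\le\theta d^N.$$
This contradicts the hypothesis.
\end{pf}

\begin{lemma}
\label{lem:local}
Consider a critical curve, and let $\gamma_1,\ldots,\gamma_N$ be those orders in \eqref{eq:scales} that are less than $1$. Let $\varphi$ satisfy (a)--(c) of Lemma~\ref{lem:det}, extended by $\varphi=0$ on $[1,\infty]$. Then the vector $\psi$ in \eqref{eq:psi} satisfies $\psi-\Pi\psi=o(\lambda^\theta)$.
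\end{lemma}
\begin{pf}
Since $I-\Pi=-GQ$, the coordinate $s_0$ of $\Pi\psi-\psi$ is
$$\sum_{s,j}G(s_0,s)\,w_{sj}\,F_s(a_{sj},\psi).$$
We estimate each term separately. Fix $s_0,s,j$, and write $a=a_{sj}$ and $m=G(s_0,s)w_{sj}$, so that $0\le m\le1/\lambda$. If $a$ is constant, then $F_s(a,\psi)=0$ by \eqref{eq:crit} and \eqref{eq:ordL}. Otherwise $a=a^*+\delta$, where $a^*$ is constant and $x=\ord\delta\in(0,\infty)$. In this case $0<a<1$ for small $\lambda$.

Expand $p(t;s,a^*+\delta)=\sum_{k=0}^dp_{tk}\delta^k$, and put
$$L_k(u)=\sum_tp_{tk}(u(t)-u(s)),\qquad g_k=\ord L_k(v),\qquad Y_k=\delta^kL_k(v).$$
Then $\ord Y_k=g_k+kx$, and \eqref{eq:crit} gives
\begin{equation}
\ord\sum_kY_k\ge1,\qquad\ord\sum_kkY_k\ge1+x.
\label{eq:two}
\end{equation}
As $\delta\to0$, a nonzero polynomial in $\delta$ is asymptotic to its lowest term, so $p_{tk}\delta^k=O(p(t;s,a))$. Since $w_{sj}\,p(t;s,a)\le P(s,t)$, Lemma~\ref{lem:flow} yields $mY_k=O(1)$ for every $k$. Put $y=\min_{k\ge1}\ord Y_k$. From the bounds on $m$ and from \eqref{eq:two},
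\begin{equation}
\ord m\ge-\min(y,1),\qquad g_0\ge\min(y,1).
\label{eq:m}
\end{equation}

By (b), and since $d\ge2$, we have $\varphi(\gamma_i)=\varphi(g_k)$ whenever $g_k\le\gamma_i\le g_k+\theta$. (If $g_k<1\le\gamma_i$, compare $g_k$ with $1$.) By \eqref{eq:ordL}, the difference $L_k(\psi)-\varphi(g_k)L_k(v)$ is therefore zero or of order greater than $g_k+\theta$. Together with $mY_k=O(1)$, this shows that
$$mF_s(a,\psi)=Z+o(\lambda^\theta),\qquad\text{where }Z=m\sum_k\varphi(g_k)Y_k.$$
It remains to prove that $Z=o(\lambda^\theta)$.

\emph{Case 1: $y<1$.} Among the pairs $(0,g_0),\ldots,(d,g_d)$, $(0,1)$ and $(1,1)$, let $E$ consist of those $(k,g)$ with $g+kx\le y+\theta$. All of them satisfy $g+kx\ge y$. By \eqref{eq:two}, the leading coefficients $c_k\ne0$ of the terms $Y_k$ of order $y$ satisfy $\sum c_k=\sum kc_k=0$. There must therefore be at least three such terms, and $E$ is a pattern. Let $A,B$ be given by (c). If $(k,g_k)\notin E$, then $mY_k=o(\lambda^\theta)$ by \eqref{eq:m}. Hence
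$$Z=A\,m\sum_kY_k+B\,m\sum_kkY_k+o(\lambda^\theta).$$
The first term has order at least $1-y$. If $1-y\le\theta$, then $(0,1)\in E$ and $A=\varphi(1)=0$. The second term has order at least $1+x-y$. If $1+x-y\le\theta$, then both $(0,1)$ and $(1,1)$ lie in $E$, and $B=0$. So both terms are always $o(\lambda^\theta)$.

\emph{Case 2: $y\ge1$ and $x>\theta$.} Here $\varphi(g_0)=0$ by \eqref{eq:m}, and $mY_k=o(\lambda^\theta)$ whenever $\ord Y_k>1+\theta$. If $y>1+\theta$ we are done. Otherwise, let $E$ consist of $(0,y)$ and the pairs $(k,g_k)$ with $k\ge1$ and $\ord Y_k\le1+\theta$. Since $y<1+x$, the second inequality in \eqref{eq:two} forces at least two terms $Y_k$ with $k\ge1$ to have order $y$. The pair $(0,y)$ is also tight, so $E$ is a pattern, and $A=\varphi(y)=0$. Thus $Z=Bm\sum_kkY_k+o(\lambda^\theta)$, and the first term has order at least $x>\theta$.

\emph{Case 3: $y\ge1$ and $x\le\theta$.} By (a) and (b), $\varphi(g)=0$ whenever $g\ge1-(d-1)\theta$. For $k\le d-1$ we have $g_k\ge1-kx$, so $\varphi(g_k)=0$. Let $g^*=\min\{1,g_1,\ldots,g_{d-1}\}$. Then $g^*\ge1-(d-1)\theta$ and $\varphi(g^*)=0$. Isolating $dY_d$ in the second sum of \eqref{eq:two} gives $g_d+dx\ge g^*+x$, and hence $g_d\ge g^*-(d-1)\theta$. Either $g_d\ge g^*$, or (b) applies to $g_d$ and $g^*$. In both cases $\varphi(g_d)=0$, so $Z=0$.
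\end{pf}

\subsection{Main Theorem}

\begin{theorem}
\label{thm:main}
Suppose that Assumption SW holds, and let $\eta=1/d^{\,S-1}$. There is a constant $C$, depending only on the transition probabilities, such that for every $K$-regular payoff
$$\|v_\lambda-v_{\lambda'}\|\le CK\,|\lambda^\eta-\lambda'^{\,\eta}|\qquad\forall\lambda,\lambda'>0.$$
In particular, $v_0=\lim_{\lambda\to0}v_\lambda$ exists and $\|v_\lambda-v_0\|\le CK\lambda^\eta$.
\end{theorem}
\begin{pf}
By Theorem~\ref{thm:affine} we may assume $d\ge2$. Take a critical curve and $\theta\in(0,\eta)$. By Lemma~\ref{lem:reduce}, it suffices to show that $v-\Pi v=o(\lambda^\theta)$. If every order in \eqref{eq:scales} exceeds $\theta$, this follows from $\Pi\one=\one$.

Otherwise $\gamma_1\le\theta$, and the number $N$ of orders less than $1$ satisfies $1\le N\le S-1$. Then
$$d^N\theta<1\le1+\theta-\gamma_1,$$
so Lemma~\ref{lem:det} provides a function $\varphi$. By (a) and (b), $\varphi(\gamma_i)=1$ for all $\gamma_i\le\theta$. Hence $v=v(1)\one+\psi+o(\lambda^\theta)$. Since $\Pi$ is stochastic, Lemma~\ref{lem:local} gives $v-\Pi v=\psi-\Pi\psi+o(\lambda^\theta)=o(\lambda^\theta)$.
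\end{pf}

Section~\ref{sec:exA} shows that $\eta$ cannot be increased for any $d\ge1$ and $S\ge2$.

\begin{remark}
The theorem also describes the geometry of the dual program $(D')$ of \cite{SP}. Its variables include nonnegative measures $\xi(s)$ satisfying
$$\int d\xi(t)-\beta\sum_s\int p(t;s,a)\,d\xi(s)=1\qquad\forall t.$$
Let $X_\lambda$ be the compact convex set formed by the moments of $(1-\beta)\xi$ up to a fixed degree. By the duality in \cite{SP}, its support function in the direction $(c_{sj})$ is $\sum_sv_\lambda(s)$ for the one-player payoff $\sum_jc_{sj}a^j$. The constant in Theorem~\ref{thm:main} is uniform over unit directions, so $X_\lambda$ converges in Hausdorff distance at the rate $O(\lambda^\eta)$.
\end{remark}

\subsection{Value iteration}

The contraction estimate for the iterates $T_\beta^k(0)$ gives a relative error of order $\beta^k$, which is uninformative until $k$ is comparable to $1/(1-\beta)$. The following bound does not deteriorate as $\beta\to1$. Put $W_k=1+\beta+\cdots+\beta^{k-1}$. For $\beta=1$, that is $\lambda=0$, the vector $T_1^k(0)/W_k$ is the average value of the $k$-stage game.

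\begin{theorem}
\label{thm:vi}
Suppose that Assumption SW holds with $d\ge2$, and let $\eta=1/d^{\,S-1}$. There is a constant $C'$, depending only on the transition probabilities, such that for every $K$-regular payoff
$$\Big\|\frac{T_\beta^k(0)}{W_k}-v_\lambda\Big\|\le C'K\,k^{-\eta}\qquad\forall k\ge1,\ \ \forall\beta\in[\tfrac12,1].$$
\end{theorem}
\begin{pf}
Assume $K=1$, and let $\lambda_k=1/(\beta W_k)$. Equation \eqref{eq:shapley} at $\lambda_k$ is equivalent to $T_\beta(W_kv_{\lambda_k})=W_{k+1}v_{\lambda_k}$. Put $D_k=\|T_\beta^k(0)-W_kv_{\lambda_k}\|$. The map $T_\beta$ is $\beta$-Lipschitz, and $W_{k+1}=W_k+\beta^k\le2W_k$. Hence Theorem~\ref{thm:main} gives
$$D_{k+1}\le\beta D_k+W_{k+1}\|v_{\lambda_k}-v_{\lambda_{k+1}}\|\le\beta D_k+C_1\beta^kW_k^{-\eta},$$
with a constant $C_1\ge2$ independent of $\beta$ and $k$. Since $D_1\le2$, $W_j\ge jW_k/k$ for $j\le k$, and $\eta\le\frac12$, we get
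$$D_k\le2C_1\beta^{k-1}\sum_{j=1}^kW_j^{-\eta}\le4C_1\,k\,\beta^{k-1}W_k^{-\eta}.$$
The arithmetic-geometric mean inequality gives $W_k\ge k\beta^{(k-1)/2}$, so $D_k/W_k\le4C_1k^{-\eta}$. Finally $0\le\lambda_k-\lambda=\beta^{k-1}/W_k\le1/k$, and therefore $\|v_{\lambda_k}-v_\lambda\|\le Ck^{-\eta}$.
\end{pf}

\subsection{Simultaneous control}
\label{sec:general}

Without Assumption SW we lose the value of the exponent, but keep its independence of the payoff.

\begin{theorem}
\label{thm:general}
For arbitrary polynomial transitions $p(t;s,a_1,a_2)$ there are $\eta>0$ and $C$, depending only on the transitions, such that \eqref{eq:holder} holds for every $K$-regular payoff.
\end{theorem}
\begin{pf}
Let $d$ bound the degree in each action. The function $F_s$ now depends on both actions. In a critical configuration, give each player $d+1$ atoms with probabilities in each state, and impose \eqref{eq:crit} on each atom with $F_s$ averaged over the opponent's measure. These averages depend only on the opponent's first $d$ moments. So, as in Lemma~\ref{lem:reduce}, every optimal pair for a $1$-regular payoff yields a critical configuration. Lemma~\ref{lem:env} does not use Assumption SW. It therefore suffices to prove $\ord M>0$, which follows if $v-\Pi v\to0$ on every critical curve.

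Let a dot denote $\lambda\,d/d\lambda$, and let $\rho=v-Qv/\lambda$, which is bounded. Differentiating $(\lambda I-Q)v=\lambda\rho$ and multiplying by $G$ gives
$$v-\Pi v=\dot v-\Pi\dot\rho-G\dot Qv.$$
Bounded semialgebraic functions satisfy $\dot f\to0$, so the first two terms tend to zero. Each coordinate of $\dot Qv$ is a finite sum of terms $\dot w\,F_s(a,v)$ and $w\,\dot a\,\partial_aF_s(a,v)$, where $a$ is an atom of either player, $w$ is its probability, and $F_s$ is averaged as above. For small $\lambda$ each atom is interior or constant, so all these terms are $o(\lambda)$ by \eqref{eq:crit}. The nonnegative matrix $G$ has row sums $1/\lambda$, hence $G\dot Qv\to0$.
\end{pf}

\section{Examples}
\label{sec:examples}

\subsection{Sharpness of the exponent}
\label{sec:exA}

Fix $d\ge1$ and $S\ge2$, and let $\eta=1/d^{\,S-1}$. Player $2$ has no influence in this example. State $S$ is absorbing. In a state $s<S$, the action $a$ leads to state $1$ with probability $a/2$ and to state $s+1$ with probability $a^d/2$; with the remaining probability the state is unchanged. The payoff is $a$ in state $1$ and zero elsewhere. Thus the player risks falling one level whenever he collects a reward or tries to climb back.

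For a stationary strategy, let $(\xi_1,\ldots,\xi_S)$ be the first row of $\Pi$. From $\Pi(\lambda I-Q)=\lambda I$ we get
\begin{equation}
\xi_s\,(\lambda+1-P(s,s))=\xi_{s-1}P(s-1,s),\qquad2\le s\le S.
\label{eq:balance}
\end{equation}

We first check that $v_0(1)=0$. For $s<S$, let $\bar a_s$ be the mean action in state $s$ and put $f_s=\xi_sP(s,s+1)$. By Jensen's inequality and $\xi_s\le1$, we have $\xi_s\bar a_s\le(2f_s)^{1/d}$. Also $1-P(s,s)\le\bar a_s$. Hence \eqref{eq:balance} gives
$$f_{S-1}\le\lambda,\qquad f_{s-1}\le\lambda+(2f_s)^{1/d}\quad(2\le s<S).$$
The reward $\xi_1\bar a_1\le(2f_1)^{1/d}$ thus tends to zero with $\lambda$, uniformly over strategies.

Now let $\lambda\le1$, put $a_s=\lambda^{\eta d^{s-1}}$, and play the pure action $a_s$ in state $s$. Then $a_S=\lambda$, and for $s\ge2$
$$P(s-1,s)=a_s/2\le\lambda+1-P(s,s).$$
By \eqref{eq:balance}, $\xi_1\ge\xi_2\ge\cdots\ge\xi_S$, so $\xi_1\ge1/S$. Consequently
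\begin{equation}
v_\lambda(1)-v_0(1)\ge\frac1S\,\lambda^{1/d^{S-1}}\qquad\forall\lambda\in(0,1].
\label{eq:lower}
\end{equation}
This proves that Theorem~\ref{thm:main} is sharp.

The same strategy, with $\lambda=1/k$, shows that Theorem~\ref{thm:vi} is sharp. Let $n_k$ be the expected number of visits to state $1$ in the first $k$ stages, starting from state $1$. By the strong Markov property, any block of $k$ consecutive stages contains at most $n_k$ such visits in expectation. For $\beta=k/(k+1)$ we have $\beta^k\le\frac12$, so $1/S\le\xi_1\le2n_k/(k+1)$. The average value of the undiscounted $k$-stage game is therefore at least $a_1n_k/k\ge k^{-\eta}/(2S)$.

By \eqref{eq:lower}, accuracy $\varepsilon<1/S$ requires $1-\beta\le(S\varepsilon)^{d^{S-1}}$. With quadratic transitions, ten states and $\varepsilon=0.01$, this means $1-\beta\le10^{-512}$.

\subsection{Necessity of switching control}
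\label{sec:exB}

Let $S=2$, with state $2$ absorbing and of payoff zero. In state $1$ the payoff is $a_1+a_2$, and absorption occurs with probability $(a_1a_2)^d$. Then $v_\lambda(1)$ is the zero of the strictly decreasing function
$$z\mapsto\val\big[\lambda(a_1+a_2-z)-(a_1a_2)^dz\big].$$
Given $\delta\in(0,1)$, take $z=2\delta$ and $a_2=\delta$. The bracket is then nonpositive for all $a_1$ as soon as $\lambda\le2\delta^{2d+1}$, so $v_0(1)=0$. On the other hand, for $\lambda\le1$ and $z=a_1=\lambda^{1/(d+1)}$, the bracket equals $\lambda(a_2-a_2^d)\ge0$. Thus $v_\lambda(1)\ge\lambda^{1/(d+1)}$. The rate $\lambda^{1/d}$ of Theorem~\ref{thm:main} fails, although the transitions have degree $d$ in each action.

\section{Conclusions and future work}
\label{sec:concl}

For polynomial games with a single controller, perfect information or switching control, the linear rate of the finite theory becomes $(1-\beta)^{1/d^{S-1}}$. The exponent is exact in each class. It reflects the fact that the differences of the values involve at most $S-1$ scales, each of which costs at most a factor $d$. For $d\ge2$, the same exponent governs value iteration uniformly in the discount factor.

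Two questions remain. The constant in Theorem~\ref{thm:main} comes from a semialgebraic argument and is not explicit; a bound in terms of the coefficients of the transitions would be useful for computation. We also do not know the optimal exponent in Theorem~\ref{thm:general}. Games with additive transitions, another class suggested in \cite{SP}, are a natural first case.

\end{document}
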